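# Rapid Mobile Storage versus Wires: Exact Exchange Rates under DC Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much stationary infrastructure can replace a mobile storage fleet, and how large a fleet can replace a line upgrade, when the substitute must do at least as well for all loads and generation costs. We use DC power flow, lossless storage with a freely chosen initial charge, and upgrades that raise ratings without changing susceptances. The main results concern *rapid* storage, which has no power limit and relocates instantly at no cost.

On every connected $n$-bus network, the least added line capacity that, together with stationary storage, replaces one unit of mobile capacity for all line ratings is $(n-1)/2$. Each line needs half the probability that it belongs to a random spanning tree. With these wires, and with loads revealed in real time, the least stationary storage is the total absolute resistance curvature of the network.

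Conversely, for worst-case ratings and in the limit of small storage units, replacing one unit of capacity on a line takes exactly $2\chi$ units of mobile capacity. Here $\chi$ is the largest susceptance of a minimal cut through the line, divided by the line's own susceptance. For given ratings, the required fleet capacity is NP-hard to approximate within a factor $2^n$. We also derive sharp inequalities between marginal values, and bounds for deterministic loads under power limits and travel times.

## I. Introduction

A system operator facing congestion can reinforce lines, install batteries at fixed sites, or procure batteries that travel between sites. The third option overlaps with the other two, since a battery that charges at one bus and later discharges at another moves energy through both time and space. The choice is made long before the loads are known. It therefore calls for comparisons that hold in all operating conditions.

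Agwan, Qin, Poolla and Varaiya [1] compared these resources at a given operating point. They showed that on a radial network, along a route that follows the power flow, the marginal value of mobile storage equals that of stationary storage plus that of the wires on the route. They also showed that this identity can fail in either direction on a triangle.

We ask what takes the place of the identity. How much stationary storage and wire is always as good as one mobile battery? How many mobile batteries are always as good as one wire? The first answer turns out to be an average over the spanning trees of the network, and the second a maximum over them.

### A. Contribution and paper organization

For rapid storage in the model of Sections II and III, we prove the following.

1. *From mobile storage to wires.* We find the smallest upgrade of each line that lets stationary storage replace a fleet for all ratings, and the least storage that must accompany it when loads are uncertain (Theorem 1). We also find all such replacements that use the least possible storage, and the whole trade-off on radial networks (Theorem 2).
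2. *From wires to mobile storage.* We find the number of identical units that replaces a given upgrade, to within $4n$ units (Theorem 3). We evaluate the required capacity for worst-case ratings (Theorem 4) and show that it is NP-hard to approximate for given ratings (Theorem 5).
3. *Marginal values.* We obtain sharp inequalities between the marginal values of [1] that hold on meshed networks under every congestion pattern (Theorem 6).

Section II describes the model and Section III defines replacement. Section IV treats rapid storage. Section V adds power limits and travel times, for deterministic loads. Section VI gives examples and Section VII concludes. Proofs are in the appendices.

### B. Related Literature

The closest work is [1], whose storage models and marginal value formulas we use. Bose and Bitar [2] characterize the marginal value of stationary storage under random demand, and He et al. [3] evaluate portable storage numerically.

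Zhang, Kumar and Xie [4] study substitution between stationary storage and lines for a given injection profile. They show that stationary storage cannot bring the required rating of a line below its mean flow. Two of our lower bounds use this averaging idea. Our problem differs in that the storage moves and one portfolio must serve every profile.

Resistance curvature was introduced by Devriendt and Lambiotte [5], and Devriendt [6] studies the graphs on which it can be nonnegative. Our Lemma 1 is a shift-factor form of the known fact that the resistance matrix maps the curvature vector to a constant vector. To our knowledge, its role in storage siting is new.

Writing price differences as combinations of line shadow prices is standard [7]; see [8] for a circuit interpretation. Theorem 4 is an error bound of Hoffman type [9], and reducing such bounds to independent sets of constraints is a known technique [10]. What we add there is the evaluation in terms of cuts and the link to fleet size. Anderson, Zhou and Low [11] study a different worst-case sensitivity, that of optimal generation to load.

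## II. Modelling Grid and Storage

### A. Notations

We write $\mathbf 1$ for the all-one vector, $\mathbf 1_S$ for the indicator of a set $S$ of buses, and $\mathbf 1_i$ for $\mathbf 1_{\{i\}}$. Absolute values and inequalities of vectors are entrywise, and $a_+=\max\{a,0\}$. A vector $p$ is *balanced* if $\mathbf 1^\top p=0$.

The set of lines with exactly one end in $S$ is $\partial S$, and $w(\partial S)=\sum_{e\in\partial S}w_e$. The cut $\partial S$ is a *bond*, or minimal cut, if $S$ and its complement are both nonempty and connected.

### B. Power network

The network is a connected simple graph with $n\ge2$ buses and $m$ lines. Line $e=(i,j)$ has a reference orientation, a susceptance $b_e>0$, and a rating $\bar f_e>0$ that applies in both directions. Let $B$ be the susceptance Laplacian. The shift-factor matrix $H$ has rows $H_e=b_e(\mathbf 1_i-\mathbf 1_j)^\top B^\dagger$, so the injection $p=B\theta$ causes the flow $H_ep=b_e(\theta_i-\theta_j)$. The feasible injections are
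$$P(\bar f)=\{p:\ \mathbf 1^\top p=0,\ |Hp|\le\bar f\}.$$

Let $\tau$ be a random spanning tree, drawn with probability proportional to $\prod_{e\in\tau}b_e$. For $e=(i,j)\in\tau$, let $S(\tau,e)$ be the component of $\tau-e$ containing $i$. Kirchhoff's theorem [12, Sec. II.1] states that for balanced $p$,
$$H_ep=\mathbb E\big[\,\mathbb I\{e\in\tau\}\ \mathbf 1_{S(\tau,e)}^\top p\,\big].\tag{1}$$
In particular, $|H_ep|\le\|p\|_1/2$. Define
$$\ell_e=H_e(\mathbf 1_i-\mathbf 1_j)=\Pr(e\in\tau),\qquad \kappa_i=1-\frac12\sum_{e\ni i}\ell_e .$$
The vector $\kappa$ is the *resistance curvature* [5]. A spanning tree has $n-1$ lines, so $\sum_e\ell_e=n-1$ and $\mathbf 1^\top\kappa=1$. Entries of $\kappa$ can be negative.

**Lemma 1 (Curvature centers the shift factors).** *For each line $e$, the largest and smallest entries of $H_e$ are $H_e\kappa\pm\ell_e/2$. Hence, for every $q$ with $\mathbf 1^\top q=1$,*
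$$W_e(q):=\max_k|H_e(\mathbf 1_k-q)|=\frac{\ell_e}{2}+|H_e(q-\kappa)|.\tag{2}$$

### C. Storage and upgrades

Periods have unit length and storage is lossless. A *rapid* mobile unit $k$ of capacity $\bar s_k$ connects in period $t$ to any bus $i_k(t)$ and charges an amount $u_k(t)$, which is negative when it discharges. Its state of charge must stay in $[0,\bar s_k]$. Relocation is free.

Stationary storage with capacities $\sigma\in\mathbb R_+^n$ has a state of charge $0\le x(t)\le\sigma$. The net withdrawal of all storage is
$$z(t)=\sum_k u_k(t)\mathbf 1_{i_k(t)}+x(t)-x(t-1).$$
An *upgrade* $w\in\mathbb R^m_+$ raises the ratings to $\bar f+w$ and leaves $H$ unchanged. A *portfolio* consists of a fleet, stationary storage and an upgrade, any of which may be absent. We write $(\sigma,w)$ for a portfolio without a fleet.

The operator chooses the initial locations and charges. The total stored energy at the end of the horizon must be at least its initial value. This relaxes the convention of [1] that all units start empty, without providing free energy. Some relaxation is necessary, because an empty fleet cannot imitate a wire in the first period.

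## III. Optimal Dispatch and Replacement

A *scenario* consists of a horizon $T$, a strictly convex quadratic generation cost $C_i$ at each bus, and a random load sequence $d(1),\dots,d(T)$ with finitely many outcomes. Initial charges are chosen before any load is seen. Decisions in period $t$, including the locations of rapid units, may depend on $d(1),\dots,d(t)$. The operator solves
$$J=\min\ \mathbb E\sum_{t,i}C_i(g_i(t))\quad\text{s.t.}\quad g(t)-d(t)=z(t)+p(t),\quad p(t)\in P(\bar f+w),\tag{3}$$
together with the storage constraints. The feasible policies form a nonempty compact set, so the minimum is attained.

**Definition 1 (Replacement).** Portfolio $\mathcal A$ *replaces* portfolio $\mathcal B$ on the ratings $\bar f$ if $J(\mathcal A)\le J(\mathcal B)$ in every scenario. It does so *universally* if this holds for all $\bar f>0$. It does so *with foresight* if the inequality is required only for deterministic loads.

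A *profile* is a random sequence $y(1),\dots,y(T)\in\mathbb R^n$ with finitely many outcomes, each satisfying $\sum_t\mathbf 1^\top y(t)=0$. A portfolio *supports* $y$ if it can achieve $z(t)+p(t)=y(t)$ for all $t$, with decisions in period $t$ depending only on $y(1),\dots,y(t)$.

**Lemma 2 (Test profiles).** *If $\mathcal A$ replaces $\mathcal B$ on $\bar f$, then $\mathcal A$ supports every profile that $\mathcal B$ supports. If the replacement is universal, this also holds at $\bar f=0$. For replacement with foresight, both statements hold for deterministic profiles.*

## IV. Rapid Mobile Storage

### A. Replacing mobile storage by stationary storage and wires

**Theorem 1 (Least wire).** *Consider a rapid fleet of total capacity $s>0$.*

*(a) For every $q$ with $\mathbf 1^\top q=1$, the portfolio $(s|q|,\,sW(q))$ universally replaces the fleet. In particular, so does*
$$\sigma=s|\kappa|,\qquad w=s\ell/2 .$$

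*(b) Suppose $(\sigma,w)$ replaces the fleet on $\bar f$, even only with foresight. Then $w_e\ge s\ell_e/2$ for every line $e$ that reaches its rating at some point of $P(\bar f)$. Every universal replacement has $w\ge s\ell/2$, and hence $\sum_ew_e\ge s(n-1)/2$.*

*(c) Every universal replacement with $w=s\ell/2$ has $\mathbf 1^\top\sigma\ge s\|\kappa\|_1$.*

One portfolio thus meets the lower bounds of all lines at once. Its total wire capacity depends on neither the topology nor the susceptances.

The operating rule needs no forecast. When the fleet would charge a net amount $U$, the battery at bus $i$ charges $\kappa_iU$. Batteries at buses of negative curvature therefore discharge while the others charge. Part (c) shows that the extra capacity this takes cannot be avoided under uncertain loads.

More wire can reduce the storage requirement. Define
$$\Lambda(w)=\max\ \sum_{r}\big(s-w(\partial A_r)\big),$$
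where the maximum is over families $\{A_r\}$ of pairwise disjoint nonempty sets of buses.

**Theorem 2 (Trade-off between storage and wire).** *Consider a rapid fleet of total capacity $s>0$.*

*(a) Every universal replacement $(\sigma,w)$ has $\mathbf 1^\top\sigma\ge2\Lambda(w)-s\ge s$.*

*(b) On a radial network, for every $w\ge(s/2)\mathbf 1$, some universal replacement $(\sigma,w)$ has $\mathbf 1^\top\sigma=2\Lambda(w)-s$.*

*(c) On any network, a portfolio $(\sigma,w)$ with $\mathbf 1^\top\sigma=s$ is a universal replacement if and only if*
$$w\ge s\ell/2+|H(\sigma-s\kappa)|.$$
*Hence the least storage $s$ and the least wire $s\ell/2$ can be attained together if and only if $\kappa\ge0$, and then only by $\sigma=s\kappa$.*

This gives nonnegative resistance curvature an operational meaning. It holds exactly when one mobile battery can be replaced by the same amount of stationary storage and half a random spanning tree of wires.

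### B. Replacing wires by mobile storage

The largest redispatch needed to do without an upgrade $w$ is
$$\Gamma(\bar f,w)=\max_{p\in P(\bar f+w)}\ \min_{p'\in P(\bar f)}\|p-p'\|_1 .$$

**Theorem 3 (Fleet size).** *A fleet of $K$ rapid units, each of capacity $\varepsilon$, replaces the upgrade $w$ on $\bar f$ if $K\ge\Gamma(\bar f,w)/\varepsilon+4n$. Conversely, suppose a rapid fleet together with any stationary storage replaces $w$ on $\bar f$, even only with foresight. Then the fleet's total capacity is at least $\Gamma(\bar f,w)$.*

Thus $\Gamma$ is the required fleet capacity in the limit of small units, and stationary storage cannot reduce it. For a line $e$, define
$$\chi_e=\max\{\,b(\partial S)/b_e:\ \partial S\text{ is a bond containing }e\,\}.$$

**Theorem 4 (Worst-case ratings).** *For every upgrade $w$,*
$$\max_{\bar f>0}\Gamma(\bar f,w)=\max_\tau\ \max\{\|p\|_1:\ \mathbf 1^\top p=0,\ |H_ep|\le w_e\ \text{for all } e\in\tau\},\tag{4}$$
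*where $\tau$ ranges over spanning trees. On a radial network this equals $2\sum_ew_e$. If only line $e$ is upgraded, by an amount $\delta$, it equals $2\chi_e\delta$.*

The factor two arises because some units must charge while others discharge. The factor $\chi_e$ comes from Kirchhoff's voltage law. Raising one rating can let the angles on the two sides of a bond move apart, which changes the flow on every line of the bond. The fleet must carry all of that flow.

The wire requirement in Theorem 1 takes one matrix inversion to compute. The opposite exchange rate is much harder.

**Theorem 5 (Given ratings).** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\Gamma(\bar f,w)$ within a factor $2^n$ from rational data $b,\bar f,w$, even when only one line is upgraded.*

The difficulty lies in deciding which lines can be congested at the same time as the upgraded one.

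### C. Comparison of marginal values

We now use the deterministic model of [1], in which storage starts empty. Let $\beta_e(t)$ be the signed shadow price of line $e$ at an optimal dispatch. The locational marginal prices are $\lambda(t)=\gamma(t)\mathbf 1-H^\top\beta(t)$, where $\gamma(t)$ is the multiplier of the power balance.

For a price sequence $a$, put $V(a)=\sum_{t=1}^T(a(t+1)-a(t))_+$ with $a(T+1)=0$. The marginal values in [1, Sec. IV] of a rapid unit on a route $i(\cdot)$, of stationary storage at bus $j$, and of a line with both directions combined are
$$\mathsf{MV}^{\rm ms}=V\big(\lambda_{i(\cdot)}(\cdot)\big),\qquad \mathsf{MV}^{\rm ss}_j=V(\lambda_j),\qquad \mathsf{MV}^{\rm w}_e=\sum_t|\beta_e(t)|.$$
Let $\mathsf{MV}^{\rm hub}=V(\kappa^\top\lambda)$ be the value of storage trading at the curvature-weighted price. Let $\mathsf{MV}^{\rm ms}_\star$ be the largest value of $\mathsf{MV}^{\rm ms}$ over all routes.

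**Theorem 6 (Marginal values on any network).**

*(a) For every route and every bus $j$,*
$$|\mathsf{MV}^{\rm ms}-\mathsf{MV}^{\rm hub}|\le\frac12\sum_e\ell_e\mathsf{MV}^{\rm w}_e,\qquad |\mathsf{MV}^{\rm ms}-\mathsf{MV}^{\rm ss}_j|\le\sum_e\ell_e\mathsf{MV}^{\rm w}_e .\tag{5}$$

*(b) For every line $e$ and period $t$,*
$$|\beta_e(t)|\le\chi_e\big(\lambda_{\max}(t)-\lambda_{\min}(t)\big),\tag{6}$$
$$\mathsf{MV}^{\rm w}_e\le\chi_e\big(2\,\mathsf{MV}^{\rm ms}_\star+\lambda_{\max}(1)-\lambda_{\min}(T)\big).\tag{7}$$
*If at most $k$ lines are congested in period $t$, then (6) also holds with $(k+1)\max_iB_{ii}/(2b_e)$ in place of $\chi_e$.*

*(c) For every network and line $e$, there are ratings, costs, loads and a route with $\mathsf{MV}^{\rm w}_e>0$ for which only $e$ is congested and the first inequality in (5) is an equality. There are also ratings, costs and loads with $\mathsf{MV}^{\rm w}_e>0$ for which (6) and (7) are equalities.*

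By (5), the premium for mobility never exceeds the expected marginal value of the wires in a random spanning tree. By (6), a large ratio of a line's shadow price to the price spread requires a large bond through that line.

## V. General Mobile Storage

In the general model of [1], a unit has a capacity $\bar s>0$, a power limit $\bar u>0$ and travel times $D_{ij}$, with $D_{ii}=0$. Its charging must satisfy $|u(t)|\le\bar u\,(1-D_{i(t)i(t+1)})$. Assume $D:=\max_{i,j}D_{ij}<1$, and put
$$\rho^+=\min\{\bar s,\bar u\},\qquad \rho^-=\min\{\bar s,(1-D)\bar u\}.$$
A unit must now leave before the next load is seen, so we restrict attention to deterministic loads.

**Theorem 7 (Power limits and travel times).** *Let replacement mean replacement with foresight.*

*(a) The portfolio $(\bar s|\kappa|,\ \rho^+\ell/2)$ universally replaces one general unit. Every universal replacement $(\sigma,w)$ has $w\ge\rho^-\ell/2$.*

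*(b) If $\bar s/\rho^+$ is an integer and $\mathbf 1^\top\sigma=\bar s$, then $(\sigma,w)$ universally replaces the unit if and only if $w\ge\rho^+W(\sigma/\bar s)$.*

*(c) A fleet of $K$ identical general units replaces an upgrade $w$ on $\bar f$ if $K\ge\Gamma(\bar f,w)/\rho^-+4n$, and only if $K\ge\Gamma(\bar f,w)/\rho^+$.*

The network constants are the same as for rapid storage, but wires are now measured against the energy a unit can exchange in one period. Since $\rho^-\ge(1-D)\rho^+$, travel changes the bounds by at most a factor $1-D$. In case (b), which includes a four-hour battery dispatched hourly, it has no effect.

## VI. Illustrations

### A. Standard networks

The table lists the exchange rates for equal susceptances. The middle columns describe the portfolio of Theorem 1 for $s=1$.

| Network | Upgrade per line, $\ell_e/2$ | Total storage, $\lVert\kappa\rVert_1$ | Fleet per unit of one line, $2\chi_e$ |
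|---|---|---|---|
| Radial, $k$ leaves | $1/2$ | $k-1$ | $2$ |
| Ring | $(n-1)/(2n)$ | $1$ | $4$ |
| Complete | $1/n$ | $1$ | $2\lfloor n^2/4\rfloor$ |

On the triangle of [1], one mobile unit is replaced by a third of a unit at each bus and a third of a unit on each line. On a star with $k$ leaves and every line upgraded by $\omega\in[1/2,1]$, Theorem 2 gives the least storage as $\max\{1,\,2k(1-\omega)-1\}$.

### B. Square grid

An $r\times r$ grid with equal susceptances splits into two interlocking combs, each of which induces a tree. The bond between them has $m-(n-2)=(r-1)^2+1$ lines, the most any bond can have. For $r=10$, replacing one unit of capacity on one of these lines takes $164$ units of mobile capacity under the worst ratings.

### C. Identical lines

Large ratios also occur when all susceptances and ratings equal one. Take a line $e=(i,j)$. Attach buses $i_1,\dots,i_k$ to $i$ and $j_1,\dots,j_k$ to $j$, and join each $i_a$ to $j_a$ by a path of four lines. Then $n=5k+2$.

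Let $\lambda$ equal $1$ at $i$ and the $i_a$, equal $-1$ at $j$ and the $j_a$, and be linear along the paths. Then
$$\lambda^\top B\theta=2(\theta_i-\theta_j)+\tfrac12\sum_a(\theta_{i_a}-\theta_{j_a}).$$
On $P(\bar f)$ this is at most $2+3k/2$. After $e$ is upgraded by $\delta\le1$, it attains $2(1+\delta)+k(3+\delta)/2$. Since $\|\lambda\|_\infty=1$, we get $\Gamma\ge(2+k/2)\delta$, which grows linearly with $n$.

## VII. Conclusion

In the lossless DC model, rapid mobile storage is replaced by stationary storage placed according to resistance curvature, together with half a random spanning tree of wires. A wire is replaced by a fleet whose worst-case size is set by the largest bond through it. The first rate is explicit, while the second is hard even to approximate for given ratings.

On meshed networks we have determined the two ends of the trade-off between storage and wire, but only bounds in between. Storage losses and relocation costs also remain to be treated.

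## Appendix A. Proofs for Sections II and III

### Proof for Lemma 1

Let $e=(i,j)$. By (1), $H_e(\mathbf 1_i-\mathbf 1_k)\in[0,\ell_e]$ for every bus $k$. So the largest entry of $H_e$ is $H_{ei}$, and the smallest is $H_{ej}=H_{ei}-\ell_e$.

Put $G=B^\dagger$ and $\zeta_k=G_{kk}$. Then $\ell_e=b_e(G_{ii}+G_{jj}-2G_{ij})$. Summing over the lines at a bus $k$ gives
$$\sum_{e\ni k}\ell_e=2(BG)_{kk}-(B\zeta)_k=2-\frac2n-(B\zeta)_k .$$
Thus $\kappa=\mathbf 1/n+B\zeta/2$. Since $H\mathbf 1=0$,
$$H_e\kappa=\tfrac12b_e(G_{ii}-G_{jj})=\tfrac12(H_{ei}+H_{ej}).$$
This proves the first claim. Formula (2) is the distance from $H_eq$ to the farther end of the interval $[H_{ej},H_{ei}]$. ∎

### Proof for Lemma 2

Let $\mathcal B$ support $y$. Take $C_i(g)=g^2$ and $d(t)=M\mathbf 1-y(t)$ with $M>0$. In every outcome of every feasible policy,
$$\sum_t\mathbf 1^\top g(t)=nTM+\sum_t\mathbf 1^\top z(t)\ge nTM .$$
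By Cauchy–Schwarz, the cost is at least $nTM^2$, with equality exactly when $g(t)=M\mathbf 1$ for all $t$. So a portfolio has $J=nTM^2$ exactly when it supports $y$. As $J(\mathcal A)\le J(\mathcal B)$, portfolio $\mathcal A$ supports $y$. The scenario is deterministic whenever $y$ is.

If $\mathcal B$ supports $y$ at $\bar f=0$, it does so at $\bar f=\epsilon\mathbf 1$ for every $\epsilon>0$. A universal replacement then does too. Its policies for $\epsilon\le1$ lie in a compact set, and a limit point as $\epsilon\to0$ supports $y$ at $\bar f=0$. ∎

## Appendix B. Proofs for Section IV-A

### Proof for Theorem 1(a) and (b)

(a) Fix a policy for the fleet, and let $X(t)\in[0,s]$ be its total charge. Set
$$x_i(t)=\begin{cases}q_iX(t),&q_i\ge0,\\ |q_i|\,(s-X(t)),&q_i<0.\end{cases}$$
Then $0\le x(t)\le s|q|$, and the stationary withdrawal is $z'(t)=q\sum_ku_k(t)$. This rule uses no future information, and it changes the total stored energy exactly as the fleet does.

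Keep the same generation. The network injection changes by the balanced vector
$$z(t)-z'(t)=\sum_ku_k(t)\,(\mathbf 1_{i_k(t)}-q).$$
By (2), the flow on $e$ changes by at most $W_e(q)\sum_k|u_k(t)|\le sW_e(q)$. The new policy is therefore feasible and has the same cost.

(b) Let $e=(i,j)$, and let $p^0\in P(\bar f)$ satisfy $H_ep^0=\bar f_e$. For even $T$, the fleet supports the profile equal to $p^0+s\mathbf 1_i$ in odd periods and $p^0-s\mathbf 1_j$ in even periods. By Lemma 2, so does $(\sigma,w)$. Sum the equations $y(t)=x(t)-x(t-1)+p(t)$ over $t$ and apply $H_e$:
$$T\bar f_e+Ts\ell_e/2\le H_e\big(x(T)-x(0)\big)+T(\bar f_e+w_e).$$
The first term on the right is bounded independently of $T$. Letting $T\to\infty$ gives $w_e\ge s\ell_e/2$.

For a universal replacement, apply this to each line with $p^0=\mathbf 1_i-\mathbf 1_j$, $\bar f_e=\ell_e$ and all other ratings equal to one. ∎

### Proof for Theorem 2(a) and Theorem 1(c)

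Take $\bar f=0$ and $T=2$. Let $y(1)=s\mathbf 1_I$ and $y(2)=-s\mathbf 1_{I'}$, where $I$ and $I'$ are independent uniformly random buses. The fleet supports $y$, so $(\sigma,w)$ does too. In the supporting policy, $x(0)$ is constant and $x(1)=x^I$ depends only on $I$.

Let $A$ be a nonempty set of buses, and put $c_A=s-w(\partial A)$. Every $p\in P(w)$ satisfies $|\mathbf 1_A^\top p|\le w(\partial A)$. When $I\in A$, the storage in $A$ must therefore absorb at least $c_A$ in period 1. Hence
$$\mathbf 1_A^\top(\sigma-x(0))\ge c_A .$$
Now fix a value $i$ of $I$. When $I'\in A$, the storage in $A$ must release at least $c_A$ in period 2. Hence
$$\mathbf 1_A^\top x^i\ge c_A .$$

Sum both inequalities over a family attaining $\Lambda(w)$. The vectors $\sigma-x(0)$ and $x^i$ are nonnegative, so
$$2\Lambda(w)\le\mathbf 1^\top\big(\sigma-x(0)+x^i\big)=\mathbf 1^\top\sigma+s .$$
The family whose only member is the set of all buses shows that $\Lambda(w)\ge s$. This proves Theorem 2(a).

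If $w=s\ell/2$, then $c_{\{i\}}=s\kappa_i$. The singletons of positive curvature give $\Lambda(w)\ge s\sum_i(\kappa_i)_+$. Since $\mathbf 1^\top\kappa=1$, we have $2\sum_i(\kappa_i)_+-1=\|\kappa\|_1$. This proves Theorem 1(c). ∎

### Proof for Theorem 2(b) and (c)

(b) Scale so that $s=1$. On a tree $\ell_e=1$ for all lines. Put $\alpha_e=w_e-1/2\ge0$. By (2), the set of $q$ with $\mathbf 1^\top q=1$ and $W(q)\le w$ is
$$Q=\Big\{\kappa+\sum_{e=(i,j)}f_e(\mathbf 1_i-\mathbf 1_j):\ |f|\le\alpha\Big\}.$$
The minimax theorem gives
$$\min_{q\in Q}\sum_i(q_i)_+=\max_{v\in[0,1]^n}\min_{q\in Q}v^\top q=\max_{v\in[0,1]^n}\Big[v^\top\kappa-\sum_{e=(i,j)}\alpha_e|v_i-v_j|\Big].$$
The bracket at $v$ is the integral over $c\in[0,1]$ of its values at the indicators of $\{i:v_i>c\}$. So the maximum is attained at some indicator $\mathbf 1_U$.

The degrees in a connected component $A$ of $U$ sum to $2(|A|-1)+|\partial A|$. Therefore $\mathbf 1_A^\top\kappa=1-|\partial A|/2$, and $A$ contributes $1-w(\partial A)$ to the bracket. The maximum is thus at most $\Lambda(w)$, so some $q\in Q$ has $\|q\|_1\le2\Lambda(w)-1$. Theorem 1(a) gives the replacement, and part (a) forces equality.

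(c) Sufficiency is Theorem 1(a) with $q=\sigma/s$. For necessity, apply Lemma 2 at $\bar f=0$ to the profile $(s\mathbf 1_k,-s\mathbf 1_k)$. The stationary storage must absorb its whole capacity in period 1, so $x(0)=0$ and $x(1)=\sigma$. Hence $s\mathbf 1_k-\sigma\in P(w)$ for every $k$, which by (2) is the stated condition. The last claim follows because $H$ is injective on balanced vectors. ∎

## Appendix C. Proofs for Section IV-B

### Proof for Theorem 3

*Sufficiency.* Scale so that $\varepsilon=1$, and fix a policy for the upgraded network. In each period, choose a point $p'(t)\in P(\bar f)$ nearest to its injection $p(t)$. It suffices for the fleet to withdraw $z=p(t)-p'(t)$. This vector is balanced, so its positive and negative parts each sum to at most $\Gamma/2$, and each occupies at most $n-1$ buses.

We maintain two properties: the total charge is $K/2$, and at most $n+1$ units are partly charged. Both can be arranged initially. They imply that the number of full units and the number of empty units are each at least
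$$K/2-(n+1)\ge\Gamma/2+n-1 .$$

There are therefore enough units to send $\lceil z_i\rceil$ empty ones to each bus with $z_i>0$, and $\lceil -z_i\rceil$ full ones to each bus with $z_i<0$. They realize $z$ and leave at most one partly charged unit per bus. In the same period, the units that were already partly charged meet at one bus. They exchange energy, with zero net withdrawal, so that at most one remains partly charged. Both properties are preserved.

*Necessity.* Let $p^\star$ attain the maximum defining $\Gamma$. The upgraded network supports the constant profile $p^\star$. By Lemma 2, so does the replacement, with fleet capacity $s$ and stationary capacities $\sigma$.

Average its balance equations over $T$ periods. The mean network injection lies in $P(\bar f)$. The mean fleet withdrawal has $1$-norm at most $s$, and the mean stationary withdrawal has $1$-norm at most $\mathbf 1^\top\sigma/T$. Hence $\Gamma\le s+\mathbf 1^\top\sigma/T$ for every $T$. ∎

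### Proof for Theorem 4

For $f>0$, linear programming duality gives
$$h_f(\lambda):=\max_{p\in P(f)}\lambda^\top p=\min\Big\{\sum_ef_e|\beta_e|:\ \beta^\top Hp=\lambda^\top p\ \text{ for all balanced }p\Big\}.\tag{8}$$
Split $\beta$ into its positive and negative parts. The optimal set is then a bounded face of a polyhedron in standard form. At each vertex, the functionals $H_e$ in the support are linearly independent on balanced vectors. The voltage law gives a dependence on every cycle, so the support is a forest. We record the consequence:

**(F)** Every minimizer in (8) is a convex combination of minimizers whose supports are forests contained in its own support.

For a spanning tree $\tau$, the flows $(H_ep)_{e\in\tau}$ can be prescribed freely and determine the angles up to a constant. They are thus coordinates on the balanced vectors. So exactly one feasible point $\beta^\tau$ of (8) is supported on $\tau$. Let $P_\tau(f)$ be the set of balanced vectors that obey the limits $f\ge0$ on $\tau$ only. Then
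$$\max_{p\in P_\tau(f)}\lambda^\top p=\sum_{e\in\tau}f_e|\beta^\tau_e| .\tag{9}$$

Duality between the $1$-norm and the $\infty$-norm gives
$$\Gamma(\bar f,w)=\max_{\|\lambda\|_\infty\le1}\big[h_{\bar f+w}(\lambda)-h_{\bar f}(\lambda)\big].$$
Fix such a $\lambda$. By (F), some $\beta^\tau$ is optimal in (8) for $f=\bar f$. It is also feasible for $f=\bar f+w$. By (9),
$$h_{\bar f+w}(\lambda)-h_{\bar f}(\lambda)\le\sum_{e\in\tau}w_e|\beta_e^\tau|=\max_{p\in P_\tau(w)}\lambda^\top p\le\max_{p\in P_\tau(w)}\|p\|_1 .\tag{10}$$
This proves "$\le$" in (4).

Conversely, fix $\tau$. Take $\bar f_e=1$ on $\tau$, and take the other ratings so large that $P(\bar f)=P_\tau(\bar f)$ and $P(\bar f+w)=P_\tau(\bar f+w)$. By (9), the first inequality in (10) is then an equality for every $\lambda$. Maximizing over $\lambda$ and $\tau$ proves (4).

On a radial network, $\|p\|_1\le2\sum_e|H_ep|$. Equality holds when all flows run from one class of the bipartition to the other. This gives the value $2\sum_ew_e$.

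Finally, suppose only $e$ is upgraded. If $e\notin\tau$, then $P_\tau(w)=\{0\}$. If $e\in\tau$, then $P_\tau(w)=\{cB\mathbf 1_S:|c|\le\delta/b_e\}$ with $S=S(\tau,e)$. We have $\|B\mathbf 1_S\|_1=2b(\partial S)$, and the cuts $\partial S(\tau,e)$ are exactly the bonds containing $e$. This gives the value $2\chi_e\delta$. ∎

### Proof for Theorem 5

We reduce from 3-SAT. Given a formula with $N\ge2$ clauses, put
$$R=4N,\qquad L=2R-2,\qquad \delta=\frac1{N+1}.$$

*Construction.* Create buses $v_0,\dots,v_N$, and two buses $a^-,a^+$ for each occurrence $a$ of a literal. Below, $a$ lies in clause $c$ and $a'$ in clause $c'$. The rating of each line is its susceptance times its angle limit.

| Type | Ends | Susceptance | Angle limit |
|---|---|---|---|
| Strong | $v_{c-1}a^-$ and $a^+v_c$ | $1$ | $R$ |
| Switch | $a^-a^+$ | $\eta$ | $2$ |
| Conflict | $a^+a'^-$, for complementary $a,a'$ with $c<c'$ | $\eta$ | $(c'-c)L+1$ |
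| Target | $v_0v_N$ | $\eta$ | $NL-\delta$ |

The upgrade raises the target's angle limit to $NL$. Take $\eta=4^{-n}/(4Nm)$. All data have polynomial bit length.

*If the formula is satisfiable, then $\Gamma\ge\delta/N$.* Fix a satisfying assignment and choose one true occurrence in each clause. Set $\theta(v_c)=-cL$. For $a$ in clause $c$, set
$$\theta(a^\pm)=\begin{cases}-(c-\frac12)L\pm1,&a\text{ chosen},\\ -(c-\frac12)L,&\text{otherwise.}\end{cases}$$
Strong lines have angle differences at most $L/2+1=R$, and switches at most $2$. Complementary occurrences are not both chosen, so the conflict limits hold. The target has difference $NL$. Thus $B\theta\in P(\bar f+w)$.

Let $B\theta'\in P(\bar f)$ and put $\phi=\theta-\theta'$. Then $\phi(v_0)-\phi(v_N)\ge\delta$. Each chosen switch is at its limit under $\theta$, so $\phi(a^-)-\phi(a^+)\le0$.

Follow the path from $v_0$ to $v_N$ through the chosen occurrences. The drops of $\phi$ on its $2N$ strong lines sum to at least $\delta$. One of these lines therefore carries a flow of at least $\delta/(2N)$ under the injection $B\phi$. By (1), $\|B\phi\|_1\ge\delta/N$.

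*If the formula is unsatisfiable, then $\Gamma\le2\delta\eta m$.* Let $B\theta\in P(\bar f+w)\setminus P(\bar f)$. Replacing $\theta$ by $-\theta$ if necessary, we have
$$\theta(v_0)-\theta(v_N)=NL-\delta+\xi,\qquad0<\xi\le\delta .\tag{11}$$
Call an occurrence $a$ *blocking* if $\theta(a^+)-\theta(a^-)>2-\delta$. Crossing a clause through a blocking occurrence lowers $\theta$ by at most $L+\delta$.

Suppose every clause has a blocking occurrence, and choose one in each. The formula is unsatisfiable, so two of them are complementary, say $a$ in clause $c$ and $a'$ in clause $c'>c$. Travel from $v_0$ to $a^+$ through the chosen occurrences, take the conflict line to $a'^-$, and continue through the chosen occurrences to $v_N$. The total drop of $\theta$ is at most
$$(c-1+N-c')(L+\delta)+2(R-2+\delta)+(c'-c)L+1\ \le\ NL-1+N\delta\ =\ NL-\delta .$$
This contradicts (11). So some clause $c^\star$ has no blocking occurrence.

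Let $S$ consist of $v_0,\dots,v_{c^\star-1}$, both buses of every occurrence in the clauses before $c^\star$, and the buses $a^-$ of clause $c^\star$. Put $\theta'=\theta-\xi\mathbf 1_S$. No strong line lies in $\partial S$. We check the other lines of $\partial S$.

- The target's angle difference becomes $NL-\delta$.
- For a switch of clause $c^\star$, the difference $\theta(a^+)-\theta(a^-)$ increases by $\xi\le\delta$. It stays in $[-2,2]$ because $a$ is not blocking.
- A conflict line $a^+a'^-$ in $\partial S$ has $a^+\in S$, so $\theta(a^+)-\theta(a'^-)$ decreases by $\xi$. There are paths from $v_0$ to $a^+$ and from $a'^-$ to $v_N$ that together consist of at most $2N-2$ strong lines and at most $N$ switches. By (11),
$$\theta(a^+)-\theta(a'^-)\ge NL-\delta-(2N-2)R-2N=4N-\delta>\xi .$$
The difference therefore stays positive and within its limit.

Hence $B\theta'\in P(\bar f)$, and $\|B\theta-B\theta'\|_1=2\xi\,b(\partial S)\le2\delta\eta m$.

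The bounds in the two cases differ by the factor $2\cdot4^n$. An estimate of $\Gamma$ within a factor $2^n$ would therefore decide satisfiability. ∎

## Appendix D. Proofs for Sections IV-C and V

### Proof for Theorem 6

(a) Summation by parts shows that $V(a)$ is the maximum of $-\sum_ta(t)u(t)$ over the schedules of an initially empty battery of unit capacity. These schedules have $|u(t)|\le1$, so $|V(a)-V(a')|\le\sum_t|a(t)-a'(t)|$. If $\mathbf 1^\top q=1$, then
$$|\lambda_{i(t)}(t)-q^\top\lambda(t)|=|\beta(t)^\top H(\mathbf 1_{i(t)}-q)|\le\sum_eW_e(q)\,|\beta_e(t)| .$$
Take $q=\kappa$ and $q=\mathbf 1_j$. Lemma 1 gives $W(\kappa)=\ell/2$ and $W(\mathbf 1_j)\le\ell$, which proves (5).

(b) Fix $t$. By complementary slackness, the dispatched injection $p$ satisfies $-\lambda^\top p=\beta^\top Hp=\sum_e\bar f_e|\beta_e|$. So $\beta$ is a minimizer in (8) for $h_{\bar f}(-\lambda)$. By (F) and convexity, it suffices to bound $|\beta_e|$ for a minimizer supported on a forest $F$ of congested lines with $e\in F$.

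Let $S$ be any set with $\partial S\cap F=\{e\}$. Substituting $p=B\mathbf 1_S$ in the constraint of (8) gives
$$b_e|\beta_e|=|\lambda^\top B\mathbf 1_S|\le b(\partial S)\,(\lambda_{\max}-\lambda_{\min}).$$
To obtain (6), extend $F$ to a spanning tree $\tau$ and take $S=S(\tau,e)$. If $|F|\le k$, we may instead take the smaller of the two components of $F-e$ that contain an end of $e$. It has at most $(k+1)/2$ buses, so $b(\partial S)\le(k+1)\max_iB_{ii}/2$.

For (7), consider two routes. One visits a cheapest bus in odd periods and a most expensive bus in even periods, and the other does the reverse. Their marginal values sum to at least
$$\sum_{t=1}^{T-1}\big(\lambda_{\max}(t+1)-\lambda_{\min}(t)\big)=\sum_{t=1}^T\big(\lambda_{\max}(t)-\lambda_{\min}(t)\big)-\lambda_{\max}(1)+\lambda_{\min}(T).$$
Combining this with the sum of (6) over $t$ proves (7).

(c) We first realize any $\beta$ supported on a spanning tree $\tau$, with $\lambda=\gamma\mathbf 1-H^\top\beta$, as constant prices. Take ratings equal to one on $\tau$ and large elsewhere. Let $p^0$ be the balanced vector with flow $\operatorname{sign}\beta_e$ on each $e\in\tau$. Install no storage, and take $C_i(g)=g^2$ and $d(t)=\lambda/2-p^0$.

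The optimality conditions hold at $g(t)=\lambda/2$ with these multipliers. The multipliers are unique because the congested lines form a forest. For large $\gamma$, all nodal prices and the hub price are positive. Then $\mathsf{MV}^{\rm hub}=0$. Along any route the price has at most $\lfloor T/2\rfloor$ maximal increasing runs, and alternating between the extreme buses is optimal. Hence
$$\mathsf{MV}^{\rm ms}_\star=\lfloor T/2\rfloor(\lambda_{\max}-\lambda_{\min}).$$

For (5), let $\beta_e=1$ and let all other entries vanish. The price spread is $\ell_e$ by Lemma 1, and equality holds for even $T$.

For (6) and (7), choose $\tau\ni e$ so that $S=S(\tau,e)$ attains $\chi_e$. Let $\lambda=M\mathbf 1+\mathbf 1_S$ with $M$ large, and let $\beta$ be the corresponding vector supported on $\tau$. The spread is one, and $|\beta_e|=\mathbf 1_S^\top B\mathbf 1_S/b_e=\chi_e$. Both inequalities are equalities for odd $T$. ∎

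### Proof for Theorem 7

A general unit always has $|u(t)|\le\rho^+$. Using this bound in the proof of Theorem 1(a) shows that $(\bar s|q|,\rho^+W(q))$ universally replaces it whenever $\mathbf 1^\top q=1$. This gives sufficiency in (a) and (b). Using the same bound in the necessity proof of Theorem 3 gives $K\rho^+\ge\Gamma$.

A general unit can also follow every deterministic schedule of a rapid unit of capacity $\rho^-$. Theorem 1(b) then gives necessity in (a), and Theorem 3 gives sufficiency in (c).

It remains to prove necessity in (b). Let $r=\bar s/\rho^+$. At $\bar f=0$, the unit supports the profile that equals $\rho^+\mathbf 1_k$ for $r$ periods and then $-\rho^+\mathbf 1_k$ for $r$ periods, without travelling. By Lemma 2, so does $(\sigma,w)$.

Since $\mathbf 1^\top\sigma=\bar s$, we must have $x(0)=0$ and $x(r)=\sigma$. Averaging the first $r$ balance equations gives $\rho^+(\mathbf 1_k-\sigma/\bar s)\in P(w)$. This holds for every bus $k$, so $w\ge\rho^+W(\sigma/\bar s)$. ∎
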